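\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\toP}{\stackrel{P}{\longrightarrow}}

\begin{document}

\title{A Sandwich Likelihood for Bayesian Quantile Regression when the Number of Controls is Proportional to the Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sandwich correction is given for Bayesian quantile regression models whose nuisance part cannot be estimated consistently. The controls may form any design with leverages bounded away from one, and log-concave priors are allowed. The covariates of interest must have a linear regression on the controls that is not shifted by the errors. The marginal posterior of their coefficients is then asymptotically normal, and intervals computed from one posterior sample have asymptotically exact coverage. The existing sandwich formula is shown to fail in this regime.
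\end{abstract}

\section{Introduction}

Quantile regression (Koenker and Bassett, 1978) fits the $\tau$th conditional quantile of responses $Y_i$, given covariates $X_i\in\R^p$, by minimizing $\sum_{i=1}^n\rho(Y_i-X_i^T\beta)$. Here
\[
\rho(u)=u\psi(u),\qquad \psi(u)=\tau-I(u\le0).
\]
The standard Bayesian version (Yu and Moyeed, 2001) gives the errors the asymmetric Laplace density (ALD), proportional to $e^{-\rho(u)/\sigma}$. This is only a working likelihood, and its credible intervals generally have the wrong coverage.

Sriram (2015) and Yang, Wang and He (2016) repaired the coverage; see also Chernozhukov and Hong (2003) and M\"uller (2013). If $C$ is the posterior covariance matrix of $\beta$, they estimate the sampling covariance of the posterior mean by
\begin{equation}\label{old}
\frac{\tau(1-\tau)}{\sigma^2}\;C\Big(\sum_{i=1}^nX_iX_i^T\Big)C .
\end{equation}
No error density has to be estimated. The justification keeps $p$ fixed and starts from consistency for the whole of $\beta$. But the Bayesian approach is especially convenient in models with many controls, group effects or unknown functions. In such models the nuisance part may not be consistently estimable at all.

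We show that a sandwich correction exists without that consistency. For a scalar coefficient $\theta$ of a covariate $x_i$, with posterior mean $\tilde\theta_n$ and posterior variance $C_n$, the corrected interval is
\begin{equation}\label{scalar}
\tilde\theta_n\ \pm\ z_{\alpha/2}\,\frac{C_n}{\sigma}\Big(\sum_{i=1}^n\tilde\psi_i^{\,2}\,\frac{x_i\hat v_i}{1-H_{ii}}\Big)^{1/2}.
\end{equation}
Here $\tilde\psi_i$ is the posterior mean of $\psi(Y_i-X_i^T\beta)$, while $\hat v_i$ and $H_{ii}$ are the residuals and leverages from the least squares regression of $x$ on the controls. Under a flat prior, the matrix of controls need only have full column rank and leverages bounded away from one. It may be dense or sparse, and $p/n$ may tend to any number in $[0,1)$. The errors may be skewed, may have infinite variance, and may have laws that vary with the controls. In randomized experiments the result also covers Gaussian process priors, with no smoothness condition on the nuisance function.

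Earlier work falls into two groups. The first uses little more than the quantile restriction and needs $p$ much smaller than $n$. Normality of regression quantiles is known when $p^3/n\to0$, up to logarithms (He and Shao, 2000), and after smoothing when $p^{8/3}/n\to0$ (He et al., 2023). For smooth estimating equations the jackknife reaches about $p=n^{2/3}$ (Lin et al., 2024). Bias corrections for fixed effects rely on long panels (Arellano, Higgins and Weidner, 2026).

The second group lets $p/n$ stay positive, and takes the errors to be independent of the design. El Karoui et al.\ (2013) and Donoho and Montanari (2016) found the limiting variance of M-estimators for Gaussian designs. Barbier et al.\ (2021) studied the risk of misspecified log-concave posteriors for such designs. The usual bootstraps fail (El Karoui and Purdom, 2018). The results closest to ours are those of Bellec, Shen and Zhang (2022) and Lei, Bickel and El Karoui (2018). The former give feasible intervals for Gaussian designs and losses with a Lipschitz derivative. The latter prove normality for smooth, strongly convex losses under conditions on a fixed design, standardizing by the unknown variance. Neither covers the loss $\rho$. To our knowledge, feasible standard errors with essentially unrestricted controls have been available in this regime only for linear estimators (Cattaneo, Jansson and Newey, 2018; Kline, Saggio and S{\o}lvsten, 2020; Jochmans, 2022).

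The price is an assumption on the covariates of interest: their mean, given the controls and the errors, must be linear in the controls. The leading case is a treatment with a location-shift effect that is randomized or has a linear propensity score. Our result therefore does not contain the fixed-$p$ theory, which allows general heteroscedasticity. Section 4 shows that the quantile restriction alone is not enough here.

Using the randomness of a covariate to calibrate a score test is an old idea (Robins, Mark and Newey, 1992; Rosenbaum, 2002; Katsevich and Ramdas, 2022). The main new fact is that the ALD likelihood, once the nuisance parameters are integrated out, is locally quadratic for \emph{every} matrix of controls. This is what turns a single Bayesian fit into a $\sqrt n$-consistent estimator with a valid standard error.

The method is set out in Section 2 and analyzed in Section 3. Section 4 compares it with (\ref{old}) in a design where the limits can be calculated exactly.

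\section{The Sandwich Likelihood Method with Many Controls}

Fix $\tau\in(0,1)$ and $\sigma>0$, and write
\begin{equation}\label{model}
Y_i=x_i^T\theta_0+w_i^T\gamma_0+Z_i,\qquad i=1,\dots,n.
\end{equation}
The covariates of interest $x_i\in\R^k$ are random, and $k$ and $\theta_0$ are fixed. The controls $w_i\in\R^q$ are the rows of a non-random matrix $W$; random controls are handled by conditioning. The number $q$, the matrix $W$, the vector $\gamma_0$ and the laws of the data may all change with $n$.

Give $\theta$ a flat prior, and give $\gamma$ a possibly improper prior density $e^{-U(\gamma)}$, which may also depend on $n$. The ALD posterior is
\[
\Pi_n(d\theta,d\gamma)\propto\exp\Big\{-\frac1\sigma\sum_i\rho(Y_i-x_i^T\theta-w_i^T\gamma)-U(\gamma)\Big\}\,d\theta\,d\gamma .
\]
Choose a subspace $\mathcal F\subset\R^q$ such that $U(\gamma+f)=U(\gamma)$ for all $f\in\mathcal F$. It represents unpenalized controls that account for the mean of $x_i$. Let $H$ be the orthogonal projection of $\R^n$ onto $W\mathcal F$, and put $\hat v_i=x_i-\sum_jH_{ij}x_j$. With a flat prior one can take $\mathcal F=\R^q$, so that $H$ is the hat matrix of the controls. If $x_i$ has been centered at a known mean, one can take $H=0$.

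Two observations lead to the method.
\begin{enumerate}
\item[(a)] The marginal posterior of $\theta$ is asymptotically normal (Theorem \ref{t1}). Its covariance is the inverse curvature of the integrated likelihood. It therefore already accounts for the error in $\gamma$, and remains the right outer factor for a sandwich.
\item[(b)] The score of the integrated likelihood weights the covariates by posterior averages of $\psi$. When $\gamma$ is not consistently estimated these averages need not approach $\psi(Z_i)$. The middle factor of (\ref{old}) has to be replaced.
\end{enumerate}

\noindent{\bf Step 1} (ALD step). Compute the mean $\tilde\theta_n$ and the $k\times k$ covariance matrix $C_n$ of $\theta$ under $\Pi_n$, and the numbers
\[
\tilde\psi_i=\tau-\Pi_n\big(Y_i\le x_i^T\theta+w_i^T\gamma\big).
\]

\noindent{\bf Step 2} (Sandwich step). Put
\begin{equation}\label{new}
\hat\Omega_n=\frac1n\sum_{i=1}^n\tilde\psi_i^{\,2}\,\frac{x_i\hat v_i^T+\hat v_ix_i^T}{2(1-H_{ii})},
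\qquad
\hat\Sigma_n=\frac{n}{\sigma^2}\,C_n\hat\Omega_nC_n .
\end{equation}
The sandwich likelihood is the $N(\theta,\hat\Sigma_n)$ density evaluated at $\tilde\theta_n$. Combining it with a prior density $\pi(\theta)$ gives the corrected posterior $\Pi_n^S$.

\begin{remark}
The only addition to the usual MCMC output is the fraction of draws in which each residual is negative. The prior $\pi$ enters once, in Step 2.
\end{remark}

\begin{remark}
The factor $x_i\hat v_i^T/(1-H_{ii})$ is the leave-out variance estimate of Kline, Saggio and S{\o}lvsten (2020), applied here to the covariate. Under the assumptions below, $\Pi_n$ is proper and $\hat\Sigma_n$ is positive definite with probability tending to one. The procedure may be defined arbitrarily on the remaining event.
\end{remark}

\section{Theoretical Results}

Throughout, $K\ge1$ is a constant, and $\lesssim$ denotes an inequality up to a factor that does not depend on $n$ or on the indices of the observations. The results hold along every sequence of models satisfying the assumptions. In this section and the Appendix we take $\sigma=1$. The general case follows by dividing the responses and coefficients by $\sigma$, which changes only the constants.

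For $z\in\R^n$ put $e_i=z_i-w_i^T(\gamma-\gamma_0)$ and
\[
\Lambda(z)=-\log\int\exp\Big\{-\sum_i\rho(e_i)-U(\gamma)\Big\}\,d\gamma .
\]
Let $\av{\cdot}_z$ denote expectation over $\gamma$ under the normalized integrand. Define
\[
\psi_i=\psi(e_i),\qquad \bar\psi_i(z)=\av{\psi_i}_z,\qquad \varphi_i=\psi_i-\bar\psi_i(z),\qquad \kappa_{ij}(z)=\av{\varphi_i\varphi_j}_z .
\]
All four are bounded by one in absolute value. When $z$ is omitted it equals $Z=(Z_1,\dots,Z_n)$. Thus $\av{\cdot}$ is the posterior of $\gamma$ given $\theta=\theta_0$, and it depends on the data only through $Z$.

The first assumption allows flat priors, if $W$ has full column rank, as well as Gaussian and Laplace priors.

\medskip\noindent{\bf Assumption 1.} $U:\R^q\to\R$ is convex, and the integral defining $\Lambda(0)$ is finite.\medskip

Since $\rho$ is Lipschitz, $\Lambda$ is then finite everywhere and $1$-Lipschitz in each coordinate. It is convex, because marginals of log-concave functions are log-concave (Pr\'ekopa, 1973). Its left partial derivative in $z_i$ is $\bar\psi_i$, which is therefore nondecreasing in $z_i$. For $j\ne i$, $\bar\psi_i$ is Lipschitz in $z_j$, and differentiation under the integral gives
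\begin{equation}\label{cross}
\partial_j\bar\psi_i=-\kappa_{ij}\quad\text{almost everywhere.}
\end{equation}

The second assumption is the restriction on the covariates of interest that was discussed in the Introduction.

\medskip\noindent{\bf Assumption 2.} The pairs $(x_i,Z_i)$ are independent, and $x_i=m_i+v_i$, where
\begin{enumerate}
\item[(a)] $E[v_i\mid Z_i]=0$ and $E[\|v_i\|^4\mid Z_i]\le K$;
\item[(b)] the $m_i$ are non-random, and each column of the matrix with rows $m_i^T$ lies in $W\mathcal F$;
\item[(c)] $\sum_i\|m_i\|^2\le Kn$ and $\max_iH_{ii}\le1-1/K$.
\end{enumerate}

The third assumption concerns the errors. They need not be centered in any sense, so a misspecified effect of the controls can be absorbed into $Z_i$.

\medskip\noindent{\bf Assumption 3.} Given $x_i$, the error $Z_i$ has an absolutely continuous density $f_i(\cdot\mid x_i)$. Its score $s_i=-f_i'(Z_i\mid x_i)/f_i(Z_i\mid x_i)$ satisfies $E[s_i^2\mid x_i]\le K$.\medskip

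In particular $\sup f_i\le\int|f_i'|\le\sqrt K$. Our first lemma takes the place of posterior consistency. It says that the signs of the residuals are nearly uncorrelated under the posterior, whatever the design.

\begin{lemma}\label{l1}
Let $\Gamma_n=\max_i\sum_j|\kappa_{ij}|$. Under Assumptions 1 to 3, $E\Gamma_n^2\le(1+\sqrt K)n$.
\end{lemma}

The operator norm of $(\kappa_{ij})$ is at most $\Gamma_n$. Hence, for any vector $c$ and any function $g$ of $\gamma$, both of which may depend on the data,
\begin{equation}\label{bessel}
\Big\langle\Big(\sum_ic_i\varphi_i\Big)^2\Big\rangle\le\Gamma_n\|c\|^2,
\qquad
\sum_i\av{g\varphi_i}^2\le\Gamma_n\av{g^2}.
\end{equation}

For $t\in\R^k$ let $h=h(t)$ have coordinates $h_i=v_i^Tt/\sqrt n$. The function $\Lambda$ is invariant under shifts in $W\mathcal F$. By Assumption 2(b), the marginal posterior density of $t=\sqrt n(\theta-\theta_0)$ is therefore proportional to $e^{-\Lambda(Z-h(t))}$. Following Knight (1998), write
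\[
r_i(u)=\rho(u-h_i)-\rho(u)+h_i\psi(u),\qquad R=\sum_ir_i(e_i)\ge0 .
\]
The remainder $R$ depends on the residuals within about $n^{-1/2}$ of zero. The next lemma replaces it by an expression involving only their signs, to which Lemma \ref{l1} applies.

\begin{lemma}\label{l2}
Under Assumptions 1 to 3, for each fixed $t$,
\[
E\Big\langle\Big|R-\frac12\sum_ih_i^2\,\psi_i\,(s_i+\varphi_i)\Big|\Big\rangle\lesssim n^{-1/4}.
\]
\end{lemma}

This leads to a local quadratic expansion, with score and curvature
\[
\Delta_n=\frac1{\sqrt n}\sum_iv_i\bar\psi_i,\qquad V_n=\frac1n\sum_iv_iv_i^Ts_i\bar\psi_i .
\]
Both are bounded in probability, by Assumptions 2(a) and 3.

\begin{lemma}[Local expansion]\label{l3}
Under Assumptions 1 to 3, for each fixed $t$,
\begin{enumerate}
\item[(a)] $\Lambda(Z-h)-\Lambda(Z)=-t^T\Delta_n+\frac12t^TV_nt+o_P(1)$;
\item[(b)] $n^{-1}\sum_i|\bar\psi_i(Z-h)-\bar\psi_i(Z)|\toP0$.
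\end{enumerate}
\end{lemma}

Without controls, $\bar\psi_i=\psi(Z_i)$ and $E[s_i\bar\psi_i\mid x_i]=f_i(0\mid x_i)$. So $V_n$ generalizes the familiar density-weighted Gram matrix. We do not need it to converge, only to stay nonsingular.

\medskip\noindent{\bf Assumption 4.} $\lim_{\epsilon\downarrow0}\limsup_nP\{\lambda_{\min}(V_n)<\epsilon\}=0$.\medskip

This assumption follows from simple conditions, which again leave the structure of $W$ free.

\begin{lemma}\label{l4}
Let Assumptions 1 to 3 hold. Assumption 4 holds if, in addition,
\begin{enumerate}
\item[(a)] $E|Z_i|\le K$, and for each $L$ there is $c_L>0$ with $f_i(z\mid x)\ge c_L$ for all $|z|\le L$ and all $n,i,x$;
\item[(b)] $E[v_iv_i^T]\succeq I/K$, $\ q\le Kn$, and $U(\gamma_0)-\inf U\le Kn$;
\item[(c)] either $q\le(1-1/K)n$, or there is $Q\succ0$ such that $U(\gamma)-\gamma^TQ\gamma/2$ is convex and $\max_iw_i^TQ^{-1}w_i\le K$.
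\end{enumerate}
\end{lemma}

For a flat prior with $\mathcal F=\R^q$ we have $q=\tr H$, so the conditions on $q$ and $U$ follow from Assumption 2(c). The four lemmas are proved in the Appendix. The first theorem describes the output of Step 1.

\begin{theorem}\label{t1}
Under Assumptions 1 to 4, $\Pi_n$ is proper with probability tending to one, and
\begin{enumerate}
\item[(a)] the total variation distance between the posterior law of $\sqrt n(\theta-\theta_0)$ and the normal law $N(V_n^{-1}\Delta_n,V_n^{-1})$ tends to zero in probability;
\item[(b)] $\sqrt n(\tilde\theta_n-\theta_0)=V_n^{-1}\Delta_n+o_P(1)$ and $nC_n=V_n^{-1}+o_P(1)$;
\item[(c)] $n^{-1}\sum_i|\tilde\psi_i-\bar\psi_i|\toP0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The function $l_n(t)=\Lambda(Z-h(t))-\Lambda(Z)$ is convex. Every subsequence has a further subsequence along which $(\Delta_n,V_n)$ converges in law to some $(\Delta,V)$, with $V\succ0$ almost surely. By Lemma \ref{l3}(a) and the Skorohod representation, we may suppose that this convergence is almost sure, and that $l_n(t)\to l(t)=-t^T\Delta+t^TVt/2$ for all $t\in\mathbb Q^k$.

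Finite convex functions that converge on a dense set converge locally uniformly (Rockafellar, 1970, Theorem 10.8). On a large enough sphere $l(t)>\|t\|$. Convexity and $l_n(0)=0$ then give $l_n(t)\ge\|t\|$ outside that sphere for all large $n$. By dominated convergence,
\[
\int(1+\|t\|^2)\,|e^{-l_n(t)}-e^{-l(t)}|\,dt\to0 .
\]
This proves propriety, (a) and (b).

For (c), let $a_n(t)\le1$ be the average in Lemma \ref{l3}(b). Since $\tilde\psi_i$ is the posterior mean of $\bar\psi_i(Z-h(t))$, it is enough to show that the posterior mean of $a_n(t)$ tends to zero. By Fubini's theorem, the Lebesgue integral of $a_n$ over any fixed ball tends to zero in probability. The conclusion follows from (a), because $\Delta_n$, $V_n$ and $V_n^{-1}$ are bounded in probability.
\end{proof}

The second theorem is the main result. It shows that Step 2 is calibrated. Define
\[
\Omega_n=\frac1n\sum_i\bar\psi_i^{\,2}\,E[v_iv_i^T\mid Z_i],
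\qquad
T_n=\hat\Sigma_n^{-1/2}(\tilde\theta_n-\theta_0).
\]

\begin{theorem}\label{t2}
Under Assumptions 1 to 4,
\begin{enumerate}
\item[(a)] $\hat\Omega_n-\Omega_n\toP0$, and both $n\hat\Sigma_n$ and its inverse are bounded in probability;
\item[(b)] $T_n$ converges in law to $N(0,I_k)$;
\item[(c)] if $\pi$ is bounded, and is continuous and positive at $\theta_0$, the total variation distance between $\Pi_n^S$ and $N(\tilde\theta_n,\hat\Sigma_n)$ tends to zero in probability.
\end{enumerate}
In particular, the interval (\ref{scalar}) has length of order $n^{-1/2}$ and coverage tending to $1-\alpha$.
\end{theorem}

\begin{proof}
(a) Put $M=I-H$, so that $\hat v_i=\sum_jM_{ij}v_j$. Since $\sum_jM_{ij}^2\le1$, we have $E\|\hat v_i\|^4\lesssim1$. Hence $n^{-1}\sum_i\|x_i\|^2\|\hat v_i\|^2=O_P(1)$. By Theorem \ref{t1}(c) and the Cauchy--Schwarz inequality, replacing $\tilde\psi_i$ by $\bar\psi_i$ changes $\hat\Omega_n$ by $o_P(1)$.

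Let $B=\diag(\bar\psi_i^2/M_{ii})M$. This matrix depends only on $Z$ and has operator norm at most $K$. Let $m^a,v^a\in\R^n$ collect the $a$th coordinates of the $m_i$ and the $v_i$. After the replacement, $n\hat\Omega_n$ is the symmetric part of the matrix with entries $(m^a+v^a)^TBv^b$. Given $Z$, the $v_i$ are independent and centered, with bounded fourth moments. So this entry has conditional mean $n(\Omega_n)_{ab}$, and conditional variance
\[
\lesssim\|B^Tm^a\|^2+\tr(B^TB)\lesssim n .
\]
Thus $\hat\Omega_n-\Omega_n\toP0$.

The summands of $V_n$ are independent given $Z$, and $E\|v_i\|^4s_i^2\le K^2$. Therefore $V_n=\bar V_n+o_P(1)$, where $\bar V_n=E[V_n\mid Z]$. For every unit vector $u$, the Cauchy--Schwarz inequality gives
\[
(u^T\bar V_nu)^2\le(u^T\Omega_nu)\cdot\frac1n\sum_iE\big[\|v_i\|^2s_i^2\mid Z\big].
\]
The last factor is $O_P(1)$, so Assumption 4 implies $\Omega_n^{-1}=O_P(1)$. By Theorem \ref{t1}(b),
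\[
n\hat\Sigma_n=\Sigma_n+o_P(1),\qquad \Sigma_n=\bar V_n^{-1}\Omega_n\bar V_n^{-1},
\]
and (a) follows.

(b) We now have $T_n=A_n\Delta_n+o_P(1)$, where $A_n=\Sigma_n^{-1/2}\bar V_n^{-1}$. The matrix $A_n$ depends only on $Z$, is $O_P(1)$, and satisfies $A_n\Omega_nA_n^T=I_k$. Given $Z$, $\Delta_n$ is a sum of independent centered vectors. Lindeberg's replacement argument gives
\begin{equation}\label{clt}
\big|E[e^{\mathrm iu^T\Delta_n}\mid Z]-e^{-u^T\Omega_nu/2}\big|\lesssim\|u\|^3/\sqrt n\qquad\text{for all }u .
\end{equation}
Taking $u=A_n^Tu_0$ for fixed $u_0$ proves (b).

(c) The density of $\Pi_n^S$ relative to $N(\tilde\theta_n,\hat\Sigma_n)$ is proportional to $\pi$, and this normal law concentrates at $\theta_0$.
\end{proof}

The coverage in Theorem \ref{t2} is averaged over the covariates of interest. Under a centering condition it also holds with the whole design held fixed, for all but a vanishing proportion of their values.

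\begin{theorem}\label{t3}
Let Assumptions 1 to 4 hold. Suppose that $Z_i$ is independent of $x_i$, that $EZ_i^2\le K$, and that $n^{-1}\sum_i|E\bar\psi_i|\to0$. Then, for every Borel set $B$ whose boundary has Lebesgue measure zero,
\[
P(T_n\in B\mid x_1,\dots,x_n)\toP N(0,I_k)(B).
\]
Under a flat prior, $E\bar\psi_i=0$ for all $i$ in each of the following cases:
\begin{enumerate}
\item[(i)] $\tau=1/2$ and each $Z_i$ is symmetric about zero;
\item[(ii)] the errors are identically distributed, and the column space of $W$ contains the constants and is invariant under a transitive group of permutations, as in a balanced one-way or two-way layout.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $c\in[-1,1]^n$ and put $g(a)=\Lambda(Z+ac)$. This function is convex, and $g'(0)=\sum_ic_i\bar\psi_i$ almost surely. The Efron--Stein inequality gives $\Var g(a)\le Kn$. By (\ref{cross}) and $(\kappa_{ij})\succeq0$, the second derivative of $\Lambda$ in the direction $c$ is at most $\sum_i(\partial_i\bar\psi_i+1)$, as a measure. Each $\bar\psi_i$ increases by at most one in $z_i$, and the density of $Z_i$ is at most $\sqrt K$. So the second derivative of $Eg$ is at most $(1+\sqrt K)n$.

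Now place $g'(0)$ between the difference quotients of $g$ on $[-a,0]$ and $[0,a]$. With $a=n^{-1/4}$ this yields, uniformly in $c$,
\begin{equation}\label{conc}
E\Big|\sum_ic_i(\bar\psi_i-E\bar\psi_i)\Big|\lesssim\frac{\sqrt n}{a}+na\lesssim n^{3/4}.
\end{equation}

Let $Z'$ be an independent copy of $Z$, and compute $\Delta_n'$ and $T_n'$ from $Z'$ with the same covariates. Given $(Z,Z')$, the cross-covariance of $\Delta_n$ and $\Delta_n'$ is $n^{-1}\sum_i\bar\psi_i(Z)\bar\psi_i(Z')E[v_iv_i^T]$. It tends to zero in probability, by the centering condition and (\ref{conc}) applied conditionally on $Z'$. The bound (\ref{clt}) also holds for the pair $(\Delta_n,\Delta_n')$. Hence $(T_n,T_n')$ converges to $N(0,I_{2k})$. The conditional probability in the theorem thus has mean tending to $N(0,I_k)(B)$, and second moment tending to the square of that number.

In case (i), $\bar\psi_i$ is an odd function almost everywhere. In case (ii), the $E\bar\psi_i$ are all equal, and they sum to zero because $\Lambda$ is invariant under constant shifts.
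\end{proof}

Assumption 2(a) allows the spread of $Z_i$ to depend on $v_i$ in a balanced way, for example through $|v_i|$ when $v_i$ is symmetric. At the median, symmetry of the controls and errors allows it to depend on $x_i$ freely. In the next result $x_i$ may include the intercept.

\begin{corollary}
Let $\tau=1/2$, $U=0$ and $q\le(1-1/K)n$. Let the rows $(x_i,w_i,Z_i)$ be independent, each having the same law as $(x_i,-w_i,-Z_i)$, and let $W$ have full column rank with probability tending to one. Suppose that $\|x_i\|\le K$ and $E[x_ix_i^T\mid w_i]\succeq I/K$. Suppose also that the law of $Z_i$ given $(x_i,w_i)$ satisfies Assumption 3 and condition (a) of Lemma \ref{l4}. If (\ref{new}) is computed with $H=0$, then $T_n$ converges in law to $N(0,I_k)$.
\end{corollary}

\begin{proof}
Multiply the rows by independent random signs $\epsilon_i$. This changes neither $\Pi_n$ nor $\hat\Omega_n$. By symmetry, the new rows have the law of $(\epsilon_ix_i,w_i,Z_i)$. Given $W$, these satisfy Assumption 2 with $m_i=0$. They satisfy Assumption 3 because Fisher information is convex under mixing. Lemma \ref{l4} and Theorem \ref{t2} apply along every sequence of such matrices $W$, and hence uniformly in $W$.
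\end{proof}

A location-shift effect is also the null hypothesis when slopes at different quantiles are compared (Koenker and Bassett, 1982). That test can now be carried out with many controls.

\begin{corollary}
Let two fits to the same data, with levels $\tau_a$ and scales $\sigma_a$ for $a=1,2$, satisfy Assumptions 1 to 4 with the same decomposition (\ref{model}) and the same $H$. Define $\hat\Omega^{ab}$ as in (\ref{new}), with $\tilde\psi_i^{\,a}\tilde\psi_i^{\,b}$ in place of the square. Put
\[
\hat\Sigma^{ab}=\frac{n}{\sigma_a\sigma_b}C_n^a\hat\Omega^{ab}C_n^b,
\qquad
S_n=\hat\Sigma^{11}+\hat\Sigma^{22}-\hat\Sigma^{12}-\hat\Sigma^{21},
\]
and let $D_n$ be the difference of the two posterior means. If $(nS_n)^{-1}=O_P(1)$, then $D_n^TS_n^{-1}D_n$ converges in law to $\chi^2_k$.
\end{corollary}

\begin{proof}
The proof of Theorem \ref{t2}(a) shows that $\hat\Omega^{ab}$ differs by $o_P(1)$ from the covariance of $\Delta_n^a$ and $\Delta_n^b$ given $Z$. Apply (\ref{clt}) to the pair of scores and argue as in part (b).
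\end{proof}

\begin{remark}[Designs covered]
Suppose that the errors are independent of $x_i$, and satisfy Assumption 3 and condition (a) of Lemma \ref{l4}. Theorems \ref{t1} and \ref{t2} then apply in the following settings.
\begin{enumerate}
\item[(i)] Any slope in a Gaussian design with an intercept, unknown nonsingular covariance, a flat prior and $\limsup p/n<1$. The covariate needs a bounded second moment, and a conditional variance bounded away from zero.
\item[(ii)] Fixed effects for groups of any sizes of at least two, with a binary treatment assigned independently. Its probability may be unknown and may vary between groups, within a compact subset of $(0,1)$.
\item[(iii)] A treatment assigned independently with known probabilities in such a subset, and centered at them, with a centered Gaussian prior of bounded variance on a nuisance function. Take $W$ to be the square root of the $n\times n$ prior covariance matrix, $U(\gamma)=\|\gamma\|^2/2$, $H=0$ and $\gamma_0=0$. Any bounded true nuisance function is absorbed into the errors. This includes Gaussian process priors, and ridge priors with $p>n$.
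\end{enumerate}
\end{remark}

\begin{remark}[Scope]
We have not treated a prior on $\sigma$, priors that are not log-concave, or the classical regression quantile, which corresponds to $\sigma=0$. The proof of Lemma \ref{l1} depends on integrating out the nuisance parameters, and does not apply when they are optimized.
\end{remark}

\section{An Exact Study of Paired Data}

Consider $n/2$ pairs, with one fixed effect for each pair, a flat prior and $\tau=1/2$. Then $q=n/2$ and $H_{ii}=1/2$. The limits can be calculated in closed form, so no simulation is used.

\medskip\noindent{\bf Model 1: the earlier formula fails.} Let the $x_i$ be independent random signs. Let the errors be i.i.d.\ and independent of the $x_i$, with a positive density, finite Fisher information and finite mean. Lemma \ref{l4} and Theorem \ref{t2} apply. For one pair, with $d=z_1-z_2$,
\[
\int e^{-(|z_1-\gamma|+|z_2-\gamma|)/(2\sigma)}\,d\gamma=(|d|+2\sigma)\,e^{-|d|/(2\sigma)},
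\qquad
\bar\psi_1=-\bar\psi_2=\frac{d}{2(|d|+2\sigma)} .
\]
Therefore $\hat\Omega_n\toP\varrho/8$, where
\[
\varrho=2E\Big[\Big(\frac{|Z_1-Z_2|}{|Z_1-Z_2|+2\sigma}\Big)^2\Big].
\]
Given $\theta$, the posterior mean of a pair effect is the pair average of $Y_i-x_i\theta$. The posterior covariance between $\theta$ and the $i$th fitted value is thus $\hat v_iC_n$. So (\ref{old}) assigns to $\tilde\theta_n$ the variance $\sigma^{-2}C_n^2\sum_i\hat v_i^2/4$. As $n^{-1}\sum_i\hat v_i^2\to1/2$, it uses $1/8$ where $\varrho/8$ is needed. Its limiting coverage is
\[
2\Phi\big(z_{\alpha/2}/\sqrt\varrho\big)-1 .
\]
As $\sigma$ varies, $\varrho$ takes every value in $(0,2)$. A nominal $95\%$ interval based on (\ref{old}) can therefore have any limiting coverage between about $83.4\%$ and $100\%$, and it can be too long by any factor. With $\sigma=1$, a change in the units of the response has the same effect. The interval (\ref{scalar}) has limiting coverage $95\%$ for every $\sigma$.

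\medskip\noindent{\bf Model 2: the quantile restriction is not enough.} Take independent variables $x_i\sim\text{Bernoulli}(1/2)$, standard normal $N_i$, and centered standard exponential $G_i$. With $g(i)$ denoting the pair of observation $i$, consider the two models
\[
Y_i=\gamma_{g(i)}\pm G_i+a_{x_i}N_i .
\]
Both satisfy Assumption 3. Both have a linear conditional median, with slope
\[
\pm\{\operatorname{med}(G+a_1N)-\operatorname{med}(G+a_0N)\}.
\]
The median of $G+aN$ tends to $\log2-1$ as $a\to0$, and to $0$ as $a\to\infty$. So the two slopes differ when $a_0>0$ is small and $a_1$ is large. Yet $G_1-G_2$ is symmetric, so the covariates and the within-pair differences have the same law in both models. No estimator that is invariant to the pair effects can be consistent in both. Some condition beyond the quantile restriction is needed. Rosen (2012) studies this identification problem in general.

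\section*{Appendix}

\begin{proof}[\bf Proof of Lemma \ref{l1}]
The distributional Hessian of a finite convex function is a positive semidefinite matrix of Radon measures (Evans and Gariepy, 1992, Section 6.3). The density of its absolutely continuous part is therefore positive semidefinite almost everywhere. For $\Lambda$, the off-diagonal entries of this density are $-\kappa_{ij}$, by (\ref{cross}). Call the diagonal entries $d_i\ge0$. Since $\kappa_{ii}\le1$, the matrix $\kappa=(\kappa_{ij})$ satisfies
\[
0\preceq\kappa\preceq D:=\diag(d_i+1)\quad\text{almost everywhere.}
\]
It follows that $\kappa D^{-1}\kappa\preceq\kappa$. The diagonal entries give $\sum_j\kappa_{ij}^2/D_{jj}\le1$. By the Cauchy--Schwarz inequality, $\Gamma_n^2\le\tr D$.

The total increase of $\bar\psi_i$ in $z_i$ is at most one, so $\int d_i\,dz_i\le1$. The $Z_i$ are independent, with densities at most $\sqrt K$. Hence $Ed_i(Z)\le\sqrt K$, and the lemma follows.
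\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{l2}]
We integrate by parts in the errors while holding a posterior draw fixed. The covariance calculation is of the same kind as the second-order Stein formula (Bellec and Zhang, 2021).

Write $\EE=E\av{\cdot}$, and let $\EE_x$ be the same expectation given $x_1,\dots,x_n$. Under $\EE_x$, the pair $(Z,\gamma)$ has density
\[
J(z,\gamma)=\prod_if_i(z_i\mid x_i)\cdot\exp\Big\{\Lambda(z)-\sum_i\rho(e_i)-U(\gamma)\Big\}.
\]
It is locally absolutely continuous in $z_i$, with $\partial_iJ=-\eta_iJ$, where $\eta_i=s_i+\varphi_i$ and $\EE_x\eta_i^2\lesssim1$. Consequently
\begin{equation}\label{ibp}
\EE_x[\partial_ig]=\EE_x[g\,\eta_i]
\end{equation}
whenever $g(z,\gamma)$ is Lipschitz in $z_i$, and $g$ and $\partial_ig$ are square integrable. There is no boundary term, because $gJ$ and its derivative are both integrable. Taking $g=\int_{-\infty}^{e_i}I(|u|\le|h_i|)\,du$ gives
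\begin{equation}\label{small}
\EE_xI(|e_i|\le|h_i|)\lesssim|h_i| .
\end{equation}

The function $r_i$ takes values in $[0,|h_i|]$, vanishes for $|u|>|h_i|$, and has integral $h_i^2/2$. Define
\[
G_i=(\tau-1)\frac{h_i^2}2+\int_{-\infty}^{e_i}r_i(u)\,du,
\qquad
\xi_i=r_i(e_i)-G_i\eta_i .
\]
Then $|G_i|\le h_i^2/2$, and $G_i=h_i^2\psi_i/2$ when $|e_i|>|h_i|$. By (\ref{small}) and the Cauchy--Schwarz inequality,
\begin{equation}\label{repl}
\sum_i\EE\big|(G_i-h_i^2\psi_i/2)\eta_i\big|\lesssim\sum_iE|h_i|^{5/2}\lesssim n^{-1/4}.
\end{equation}

It remains to bound $\sum_i\xi_i$. For the diagonal terms, (\ref{small}) gives
\[
\sum_i\EE\xi_i^2\lesssim\sum_iE(|h_i|^3+h_i^4)\lesssim n^{-1/2}.
\]
Let $j\ne i$. With $\gamma$ and the covariates fixed, $\xi_j$ depends on $z_i$ only through $\bar\psi_j$. So (\ref{cross}) gives $\partial_i\xi_j=-G_j\kappa_{ij}$. Applying (\ref{ibp}) to $g=G_i\xi_j$ yields
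\[
\EE_x[\xi_i\xi_j]=-\EE_x[G_i\,\partial_i\xi_j]=\EE_x[G_iG_j\kappa_{ij}] .
\]
Now $\kappa_{ij}$ depends only on $Z$, and $E[h_i^2h_j^2\mid Z]\lesssim n^{-2}$. By Lemma \ref{l1},
\[
\sum_{i\ne j}|\EE\xi_i\xi_j|\lesssim n^{-2}\sum_{i,j}E|\kappa_{ij}|\le n^{-1}E\Gamma_n\lesssim n^{-1/2}.
\]
Thus $\EE|\sum_i\xi_i|\lesssim n^{-1/4}$. Together with (\ref{repl}), this proves the lemma.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{l3}]
We use two independent posterior draws, as in the study of random projections (Diaconis and Freedman, 1984) and in the cavity method (Talagrand, 2011). Replacing an exponential by a product is a device of McLeish (1974).

(a) Put
\[
\Xi=\prod_i(1+h_i\varphi_i),\qquad \Theta=\frac12\sum_ih_i^2\varphi_i^2+\frac12t^TV_nt-R .
\]
Since $\sum_i|h_i|^3\toP0$ and $|\varphi_i|\le1$, expanding the logarithm of $\Xi$ shows that, uniformly in $\gamma$,
\begin{equation}\label{ratio}
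\exp\Big\{\sum_i[\rho(e_i)-\rho(e_i-h_i)]\Big\}
=\exp\Big\{\sum_ih_i\psi_i-R\Big\}
=e^{t^T\Delta_n-t^TV_nt/2+o_P(1)}\;\Xi\,e^{\Theta}.
\end{equation}
The average $\av{\cdot}$ of the left side is $e^{\Lambda(Z)-\Lambda(Z-h)}$. So we must show that $\av{\Xi e^\Theta}\toP1$.

Consider $\Theta$ first. We have $t^TV_nt=\sum_ih_i^2s_i\bar\psi_i$ and
\[
\psi_i(s_i+\varphi_i)=s_i\bar\psi_i+\varphi_i^2+(s_i+\bar\psi_i)\varphi_i .
\]
Therefore
\[
\Theta=-\Big\{R-\frac12\sum_ih_i^2\psi_i(s_i+\varphi_i)\Big\}-\frac12\sum_ih_i^2(s_i+\bar\psi_i)\varphi_i .
\]
Lemma \ref{l2} controls the first term. By (\ref{bessel}), the posterior second moment of the last sum is at most $\Gamma_n\sum_ih_i^4(|s_i|+1)^2=O_P(n^{-1/2})$. So $\av{|\Theta|}\toP0$. Since $R\ge0$, we also have, for every $\gamma$,
\[
\Theta\le\Theta^*:=\sum_ih_i^2+|t^TV_nt|=O_P(1).
\]
Hence $\av{(e^\Theta-1)^2}\le e^{2\Theta^*}\av{|\Theta|}\toP0$.

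Next consider $\Xi$. Conditioning on $Z$ fixes $\av{\cdot}$ and leaves the $h_i$ independent and centered, with variances $b_i\lesssim1/n$. Thus
\[
E[\av\Xi\mid Z]=1,\qquad E[\av{\Xi^2}\mid Z]\le e^{\sum_ib_i}\lesssim1 .
\]
Let $\varphi_i'$ be computed from a second, independent draw, and put $S=\sum_ib_i\varphi_i\varphi_i'$. Averaging over both draws, we have $|S|\lesssim1$, $\av S=0$ and $\av{S^2}=\sum_{i,j}b_ib_j\kappa_{ij}^2\lesssim\Gamma_n/n$. For large $n$,
\[
E[\av\Xi^2\mid Z]=\Big\langle\prod_i(1+b_i\varphi_i\varphi_i')\Big\rangle\le\av{e^S}\le1+O(\Gamma_n/n).
\]
By Lemma \ref{l1}, $\av\Xi\toP1$. Finally,
\[
|\av{\Xi e^\Theta}-\av\Xi|\le\av{\Xi^2}^{1/2}\av{(e^\Theta-1)^2}^{1/2}\toP0 .
\]

(b) Let $g$ be the density of the law of $\gamma$ under $\av{\cdot}_{Z-h}$, relative to its law under $\av{\cdot}$. By (\ref{ratio}) and part (a), $g=(1+o_P(1))\,\Xi e^\Theta$ uniformly in $\gamma$. So $\av{g^2}=O_P(1)$. Now
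\[
\bar\psi_i(Z-h)-\bar\psi_i(Z)=\av{g\varphi_i}+\big\langle g\,\{\psi(e_i-h_i)-\psi(e_i)\}\big\rangle .
\]
By (\ref{bessel}), the average absolute value of the first term is at most $(\Gamma_n\av{g^2}/n)^{1/2}$, which tends to zero in probability. For the second term, let $N=n^{-1}\sum_iI(|e_i|\le|h_i|)\le1$. The average absolute value is at most $\av{gN}\le\av{g^2}^{1/2}\av N^{1/2}$, and $E\av N\lesssim n^{-1/2}$ by (\ref{small}).
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{l4}]
Let $\delta_i(L)\ge0$ be the increase in $\bar\psi_i$ as $z_i$ moves from $-L$ to $L$, with $z_j=Z_j$ for $j\ne i$. We bound $V_n$ below by the average of the $\delta_i(L)$. We then count degrees of freedom to show that a fixed fraction of them are not small.

\medskip\noindent\emph{Step 1: a lower bound for $V_n$.} Let $E_i$ integrate over $(x_i,Z_i)$ alone. We claim that
\begin{equation}\label{lln}
V_n=\frac1n\sum_iE_i[v_iv_i^Ts_i\bar\psi_i]+o_P(1).
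\end{equation}
Let $g_i$ be a fixed entry of $v_iv_i^Ts_i$. Since $Eg_i^2\le K^2$, truncating $g_i$ at a level $B$ changes each side by at most $K^2/B$ in $L^1$. So we may assume $|g_i|\le B$.

Put $\zeta_i=g_i\bar\psi_i-E_i[g_i\bar\psi_i]$. A superscript $(j)$ will indicate that $(x_j,Z_j)$ is replaced by an independent copy $(x_j',Z_j')$. For $i\ne j$ we have $E[\zeta_j\zeta_i^{(j)}]=0$, and so
\[
|E\zeta_i\zeta_j|\le4B^2\,E|\bar\psi_i-\bar\psi_i^{(j)}| .
\]
The replacement multiplies the posterior density of $\gamma$ by at most $e^{2|Z_j-Z_j'|}$. By (\ref{bessel}),
\[
\frac1n\sum_{i\ne j}|\bar\psi_i-\bar\psi_i^{(j)}|\le\min\big\{1,\ e^{2|Z_j-Z_j'|}(\Gamma_n/n)^{1/2}\big\}.
\]
The expectation of the right side tends to zero uniformly in $j$, by Lemma \ref{l1} and $E|Z_j|\le K$. Hence $E(n^{-1}\sum_i\zeta_i)^2\to0$, which proves (\ref{lln}).

Integration by parts in $z_i$ gives
\[
-\int f_i'(z_i\mid x_i)\,\bar\psi_i\,dz_i=\int f_i(z_i\mid x_i)\,d\bar\psi_i\ge c_L\delta_i(L).
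\]
Combining this with (\ref{lln}) and condition (b), we obtain for each fixed $L$
\begin{equation}\label{low}
\lambda_{\min}(V_n)\ge\frac{c_L}{Kn}\sum_i\delta_i(L)-o_P(1).
\end{equation}

\noindent\emph{Step 2: degrees of freedom.} Define the posterior leverage
\[
\ell_i=\av{\varphi_ie_i}=\av{\rho(e_i)-\bar\psi_ie_i}\ge0 .
\]
The function $F(\gamma)=\sum_i\rho(e_i)+U(\gamma)$ is finite and convex, and $e^{-F}$ is integrable. Integration by parts gives
\begin{equation}\label{df}
\av{\nabla F(\gamma)^T(\gamma-\gamma_*)}=q\qquad\text{for every }\gamma_* .
\end{equation}
Take $\gamma_*=\gamma_0$. Convexity then gives $\av F\le F(\gamma_0)+q$. By conditions (a) and (b),
\begin{equation}\label{energy}
\sum_iE\big(|Z_i|+\av{|e_i|}\big)\lesssim n .
\end{equation}

Put $c=1/(4K)$. We show that at least $2cn$ indices satisfy $\ell_i\le1-c$.

Under the first alternative in (c), take $\gamma_*=\av\gamma$ in (\ref{df}). The loss contributes $\sum_i\ell_i$. The prior contributes at least $\av U-U(\av\gamma)\ge0$. Thus $\sum_i\ell_i\le q\le(1-4c)n$, and Markov's inequality gives the count.

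Under the second alternative, $\ell_i=0$ if $w_i=0$. Otherwise, note that $U(\gamma)-(w_i^T\gamma)^2/(2K)$ is convex. By Pr\'ekopa's theorem, $e_i$ has a posterior density $e^{-\rho(u)-U_i(u)}$ with $U_i(u)-u^2/(2K)$ convex. The one-dimensional form of (\ref{df}) gives
\[
1=\ell_i+\av{U_i'(e_i)(e_i-\av{e_i})}\ge\ell_i+\frac{\av{(e_i-\av{e_i})^2}}K\ge\ell_i+\frac{\ell_i^2}K .
\]
So $\ell_i\le1-c$ for every $i$.

\medskip\noindent\emph{Step 3: leverage below one forces curvature.} We claim that for each $B$ there are $L,\epsilon>0$, depending only on $B$, $c$ and $\tau$, such that
\begin{equation}\label{oned}
|Z_i|+\av{|e_i|}\le B\quad\text{and}\quad\ell_i\le1-c\qquad\Longrightarrow\qquad\delta_i(L)\ge\epsilon .
\end{equation}
If $\nu$ is the posterior law of $e_i$, put
\[
g(y)=\int e^{\rho(u)-\rho(u+y)}\,\nu(du).
\]
Then $g(0)=1$, and the left derivative of $-\log g$ at $y$ is $\bar\psi_i$ evaluated at $z_i=Z_i+y$.

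Suppose that (\ref{oned}) fails. Then there are laws $\nu_j$, with corresponding functions $g_j$ and numbers $b_j=\int\psi\,d\nu_j$, such that
\[
\int|u|\,d\nu_j\le B,\qquad\int\{\rho(u)-b_ju\}\,d\nu_j\le1-c,\qquad\sup_{|y|\le j}|(\log g_j)'(y)+b_j|\le\frac1j .
\]
Along a subsequence, $b_j\to b\in[\tau-1,\tau]$ and $\nu_j$ converges weakly to a probability measure $\nu$. Also $g_j(y)\to e^{-by}$ locally uniformly.

A direct calculation shows that $(\tau+\partial)(1-\tau-\partial)e^{-\rho}$ is the unit point mass at zero. So this operator maps $g_j$ to the reflection of the measure $e^{\rho(u)}\nu_j(du)$. Passing to the limit in the sense of distributions,
\[
\nu(du)=(\tau-b)(1-\tau+b)\,e^{-\{\rho(u)-bu\}}\,du .
\]
Since $\nu$ is a probability measure, $0<\tau-b<1$, and $\nu$ is the ALD with level $\tau-b$. For this law $\int\{\rho(u)-bu\}\,d\nu=1$. But the integrand is continuous and nonnegative, and $|b_j-b|\int|u|\,d\nu_j\to0$. Weak convergence therefore bounds the same integral by $1-c$. This contradiction proves (\ref{oned}).

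\medskip
To finish, fix $\eta>0$. By (\ref{energy}) and Markov's inequality, there is $B$ such that, with probability at least $1-\eta$, at most $cn$ indices violate the first condition in (\ref{oned}). On that event, Steps 2 and 3 give $\delta_i(L)\ge\epsilon$ for at least $cn$ indices. By (\ref{low}),
\[
\limsup_nP\Big\{\lambda_{\min}(V_n)<\frac{c\,c_L\,\epsilon}{2K}\Big\}\le\eta .
\]
This is Assumption 4.
\end{proof}

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Arellano, M., Higgins, A. and Weidner, M. (2026). Quantile methods in large panels with fixed effects. arXiv:2610.38665.
\item Barbier, J., Chen, W.-K., Panchenko, D. and S\'aenz, M. (2021). Performance of Bayesian linear regression in a model with mismatch. arXiv:2107.06936.
\item Bellec, P. C., Shen, Y. and Zhang, C.-H. (2022). Asymptotic normality of robust M-estimators with convex penalty. \emph{Electron. J. Stat.} 16, 5591--5622.
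\item Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. \emph{Ann. Statist.} 49, 1864--1903.
\item Cattaneo, M. D., Jansson, M. and Newey, W. K. (2018). Inference in linear regression models with many covariates and heteroscedasticity. \emph{J. Amer. Statist. Assoc.} 113, 1350--1361.
\item Chernozhukov, V. and Hong, H. (2003). An MCMC approach to classical estimation. \emph{J. Econometrics} 115, 293--346.
\item Diaconis, P. and Freedman, D. (1984). Asymptotics of graphical projection pursuit. \emph{Ann. Statist.} 12, 793--815.
\item Donoho, D. and Montanari, A. (2016). High dimensional robust M-estimation: asymptotic variance via approximate message passing. \emph{Probab. Theory Related Fields} 166, 935--969.
\item El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. \emph{Proc. Natl. Acad. Sci. USA} 110, 14557--14562.
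\item El Karoui, N. and Purdom, E. (2018). Can we trust the bootstrap in high-dimensions? The case of linear models. \emph{J. Mach. Learn. Res.} 19(5), 1--66.
\item Evans, L. C. and Gariepy, R. F. (1992). \emph{Measure Theory and Fine Properties of Functions.} CRC Press.
\item He, X., Pan, X., Tan, K. M. and Zhou, W.-X. (2023). Smoothed quantile regression with large-scale inference. \emph{J. Econometrics} 232, 367--388.
\item He, X. and Shao, Q.-M. (2000). On parameters of increasing dimensions. \emph{J. Multivariate Anal.} 73, 120--135.
\item Jochmans, K. (2022). Heteroscedasticity-robust inference in linear regression models with many covariates. \emph{J. Amer. Statist. Assoc.} 117, 887--896.
\item Katsevich, E. and Ramdas, A. (2022). On the power of conditional independence testing under model-X. \emph{Electron. J. Stat.} 16, 6348--6394.
\item Kline, P., Saggio, R. and S{\o}lvsten, M. (2020). Leave-out estimation of variance components. \emph{Econometrica} 88, 1859--1898.
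\item Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. \emph{Ann. Statist.} 26, 755--770.
\item Koenker, R. and Bassett, G. (1978). Regression quantiles. \emph{Econometrica} 46, 33--50.
\item Koenker, R. and Bassett, G. (1982). Robust tests for heteroscedasticity based on regression quantiles. \emph{Econometrica} 50, 43--61.
\item Lei, L., Bickel, P. J. and El Karoui, N. (2018). Asymptotics for high dimensional regression M-estimates: fixed design results. \emph{Probab. Theory Related Fields} 172, 983--1079.
\item Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.
\item McLeish, D. L. (1974). Dependent central limit theorems and invariance principles. \emph{Ann. Probab.} 2, 620--628.
\item M\"uller, U. K. (2013). Risk of Bayesian inference in misspecified models, and the sandwich covariance matrix. \emph{Econ
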